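\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}\newcommand{\be}{\beta}\newcommand{\gam}{\gamma}
\newcommand{\lam}{\lambda}\newcommand{\sig}{\sigma}\newcommand{\ep}{\epsilon}
\newcommand{\vt}{\vartheta}\newcommand{\p}{\partial}\newcommand{\hb}{\bar h}
\newcommand{\mcd}{\mathcal{D}}\newcommand{\mcg}{\mathcal{G}}
\newcommand{\mci}{\mathcal{I}}\newcommand{\mcj}{\mathcal{J}}
\newcommand{\mcl}{\mathcal{L}}\newcommand{\mco}{\mathcal{O}}
\newcommand{\mcu}{\mathcal{U}}
\newcommand{\sV}{\mathsf{V}}\newcommand{\sR}{\mathsf{R}}
\newcommand{\cil}{\xrightarrow{\mathcal L}}
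\DeclareMathOperator{\sgn}{sgn}

\title[Partially observed skewed stable linear systems]
{Efficient inference for partially observed skewed stable linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a linear system with memory, driven by a skewed $\al$-stable L\'evy process. One smoothed output is recorded at $n$ equidistant times in a fixed period, with or without Gaussian measurement errors. This covers stable CARMA processes of all orders, as well as locally averaged and noisy Ornstein--Uhlenbeck processes. In general the data are not Markovian and the likelihood is not explicit. For $\al\in(2/3,2)$ we prove local asymptotic mixed normality, jointly in the system coefficients and the four stable parameters, with a non-degenerate information matrix. We construct an estimator that attains the local asymptotic minimax bound, and we find the optimal rate for each parameter. Without measurement errors, all system coefficients are estimable at the rate $n^{1/\al-1/2}$. The bound $2/3$ is sharp: below it, this rate fails for a CARMA$(2,1)$ process.
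\end{abstract}

\maketitle

\section{Introduction}

We study the estimation of $\theta=(\lam,\mu,\al,\sig,\be)$ in the linear system
\begin{equation}\label{model}
Y_t+\int_0^t\kappa_\lam(t-r)Y_r\,dr=y_0+\mu t+\sig J_t ,
\end{equation}
where $J$ is a stable L\'evy process with index $\al$ and skewness $\be$, and $\kappa_\lam$, $\lam\in\R^p$, is a smooth kernel. The constant kernel $\kappa_\lam\equiv\lam$ gives the skewed stable Ornstein--Uhlenbeck (OU) process of Kawamo and Masuda \cite{KM}. Let $d\ge1$ be a known integer, and let $\sV$ denote $(d-1)$-fold integration from $0$, so that $\sV$ is the identity if $d=1$. The data are
\begin{equation}\label{data}
Z_j=(\sV Y)(jh)+\tau_nU_j,\qquad j=1,\dots,n,\quad h=T/n .
\end{equation}
Here $T$ is fixed, the $U_j$ are i.i.d.\ $N(0,1)$ and independent of $J$, and $\tau_n\ge0$ is a known bounded sequence, which may be zero. Every stable CARMA process started at rest has the form $\sV Y$. We obtain three results.
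\begin{itemize}
\item For $\al\in(2/3,2)$ the exact likelihood is locally asymptotically mixed normal (LAMN). The effective sample size is
\begin{equation}\label{Nstar}
N^*_n(\al)=n\wedge(n/\tau_n^2)^{\al/(2+(2d-1)\al)} .
\end{equation}
The optimal rate is $(N_n^*)^{1/2}$ for $(\al,\be)$ and $(N_n^*)^{1/\al-1/2}$ for every component of $\lam$.
\item An explicit minimum distance estimator has the optimal rates. One likelihood step makes it asymptotically efficient.
\item For $\al<2/3$ the rate for $\lam$ can fail, even when $\tau_n=0$. The cause is that the position of a large jump inside its sampling interval is unknown.
\end{itemize}

Likelihood theory for stable-driven processes at high frequency has been developed for directly observed states. See \cite{BM,IKM} for L\'evy processes, \cite{CGN,CG} for stochastic differential equations, and \cite{Mas} for the symmetric OU process. The closest result is that of \cite{KM}, which treats $\kappa_\lam\equiv\lam$, $d=1$, $\tau_n=0$ and $\al>1$ by differentiating the explicit transition density. For Brownian driving noise, LAN under measurement errors is due to Gloter and Jacod \cite{GJ} (see also \cite{Rei}), and LAMN for integrated observations is due to Gloter and Gobet \cite{GG}. There the local models are Gaussian, and the drift cannot be estimated consistently on a fixed period. Jing, Kong and Liu \cite{JKL} estimate the jump activity of a semimartingale from noisy data. We know of no published efficiency bound for \eqref{data} when there is memory, smoothing or measurement error.

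The motivating application in \cite{KM} is functional MRI. A scanner does not record a neural signal itself. It records a noisy version of that signal, blurred by the haemodynamic response. Our theorem quantifies what remains estimable after these operations, also when the response has unknown parameters.

The proof uses several known ideas. Enclosing an experiment between a larger and a smaller one, both made of blocks, is the method of \cite{GJ,GG}; see also \cite{BR}. Scores under loss of information are treated in \cite{LY88}, and the forgetting of boundary values by conditioned Markov chains in \cite{vH}. Conditioning on a subordinator to exploit Gaussian structure is used in \cite{Zha,GRK}. Two steps are specific to our problem. We differentiate the law of a block without a formula for its density. We then show, with no Gaussian covariance calculus available, that the hidden states at the ends of a long block carry a vanishing share of its information.

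Section \ref{sec:pre} describes the model and the information matrix. Section \ref{sec:main} states the results. The estimator is constructed in Section \ref{sec:est}, and the case $\al<2/3$ is treated in Section \ref{sec:sharp}. The LAMN property is proved in Appendix \ref{sec:proof}.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the total variation norm, $\|\cdot\|_\infty$ for the supremum norm, and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\subsection{Skewed stable distribution}

We use the continuous parametrization of \cite{Nol}. Put $t_\al=\tan(\pi\al/2)$. For $\vt=(b,\al,\gam,\be)\in\R\times(0,2)\times(0,\infty)\times(-1,1)$, the law $S^0_\al(\be,\gam,b)$ has characteristic exponent
\[
\Psi_\vt(x)=ibx-|\gam x|^\al+i\be t_\al\sgn(x)\big(|\gam x|^\al-|\gam x|\big).
\]
At $\al=1$, expressions containing $t_\al$ are read as limits. The function $\Psi_\vt(x)$ is smooth in $\vt$, and it is locally H\"older in $x$ of every order below $\al\wedge1$. Let $X^\vt$ be the L\'evy process with exponent $\Psi_\vt$. In \eqref{model} we take $J=X^{(0,\al,1,\be)}$. The L\'evy density of $X^\vt$ is
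\[
\nu_\vt(z)=\pi^{-1}\Gamma(1+\al)\sin(\pi\al/2)\,\gam^\al(1+\be\sgn z)|z|^{-1-\al}.
\]
The drift in the L\'evy--Khintchine formula, with truncation at $|z|=1$, is smooth in $\vt$, because $\Psi_\vt(1)$ and the jump integral are.

Fix a value of $\vt$. Let $S$ be the driftless subordinator with L\'evy density $cr^{-1-\al/4}1_{\{r\le1\}}$, and let $B$ be an independent Brownian motion. The jumps of $S$ are bounded and its Laplace exponent grows like a power. Hence $S_t$, $t>0$, has all positive and negative moments. The L\'evy density $\nu^\circ$ of $B_S$ is at most a constant times $c|z|^{-1-\al/2}e^{-z^2/4}$. For small $c$ we therefore have
\begin{equation}\label{dom}
\nu^\circ\le\nu_{\vt'}/2\quad\text{for all $\vt'$ near $\vt$}.
\end{equation}
So all these stable processes contain $B_S$ as an independent summand.

\subsection{Skewed stable linear systems}

The parameter space $\Theta$ is bounded and open, with closure in $\R^p\times\R\times(2/3,2)\times(0,\infty)\times(-1,1)$. The value $y_0$ is known.

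\begin{ass}\label{ass}
The map $(\lam,t)\mapsto\kappa_\lam(t)$ is $C^3$ on $\R^p\times[0,\infty)$. There is $c>0$ such that $\sup_{t\le T}|\kappa_{\lam'}(t)-\kappa_\lam(t)|\ge c|\lam'-\lam|$ for all $\theta,\theta'\in\overline\Theta$.
\end{ass}

This assumption is in force throughout. It holds in the following examples.
\begin{itemize}
\item Take $\kappa_\lam\equiv\lam$. Then $d=1$ gives a noisy OU process. With $d=2$ and $\tau_n=0$, we observe the averages of an OU process over the sampling intervals.
\item Let $\mathsf a,\mathsf b$ be monic polynomials with $d=\deg\mathsf a-\deg\mathsf b\ge1$. Let $\lam$ be the vector of their other coefficients, and suppose that they are coprime on $\overline\Theta$. Take $y_0=0$, and let $\kappa_\lam$ have Laplace transform $\mathsf a(z)/(z^d\mathsf b(z))-1$. Then $\sV Y$ is the CARMA process \cite{Bro} with transfer function $\mathsf b/\mathsf a$. The kernel is analytic, and coprimality makes $\lam\mapsto\mathsf a/\mathsf b$ an injective immersion. This gives Assumption \ref{ass}. An OU process convolved with the response $t^{q-1}e^{-ct}$ is a CARMA process with $d=q+1$.
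\end{itemize}

For $\kappa\in C^1$ put $\mcd_\kappa y(t)=\kappa(0)y_t+\int_0^t\kappa'(t-r)y_r\,dr$, and write $\mcd_\lam=\mcd_{\kappa_\lam}$. Equation \eqref{model} reads $dY=(\mu-\mcd_\lam Y)dt+\sig dJ$. Its unique solution satisfies $\|Y\|_\infty\le C(1+\|J\|_\infty)$ on bounded intervals. Up to a non-random term, $\sV Y$ is the convolution of $dJ$ with a kernel that behaves like $t^{d-1}/(d-1)!$ at $0$. By \eqref{dom}, the law of the data is thus a mixture of non-degenerate Gaussian laws. It has a positive density, whose logarithm at the data is denoted by $\ell_n(\theta)$.

\begin{lem}\label{lem:tit}
Almost surely the following holds. If $\kappa\in C^1[0,T]$, $c\in\R$ and $\mcd_\kappa Y=c$ a.e.\ on $[0,T]$, then $\kappa=0$ and $c=0$.
\end{lem}

\begin{proof}
By right continuity the identity holds on $[0,T)$. Since $Y$ jumps in every interval, $\kappa(0)=0$. Taking $t=0$ gives $c=0$. Integration then gives $\kappa*Y=0$ on $[0,T]$. By Titchmarsh's theorem \cite{Tit}, $\kappa$ and $Y$ vanish a.e.\ on intervals $[0,T']$ and $[0,T'']$ with $T'+T''\ge T$. Necessarily $T''=0$.
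\end{proof}

\subsection{Information rate of the limit model}

Let $L\in\mathbb N$, and let $x$ be a c\`adl\`ag path on $[0,L]$ with $x_0=0$. Its \emph{state} at time $t$ is $(\sV x,(\sV x)',\dots,(\sV x)^{(d-1)})(t)\in\R^d$. The last entry is $x_t$. We consider two observation schemes.
\begin{itemize}
\item[(A)] For an integer $m\ge d$ and $\rho\ge0$, observe $z_i=\sV x((i-\frac12)/m)+\rho\sqrt m\,U_i$ for $i\le Lm$.
\item[(B)] For $\rho>0$, observe $\zeta_t=\rho^{-1}\int_0^t\sV x(r)dr+W_t$ for $t\le L$, where $W$ is an independent Brownian motion.
\end{itemize}
Let $\xi(x)$ be the pair formed by the state at time $L$ and the observation. A \emph{contrast} is a functional $m^{-1}\sum f_iz_i$ or $\rho\int f\,d\zeta$ that does not change when a polynomial of degree less than $d$ is added to $\sV x$. Let $\mco_L$ be the $\sig$-field generated by the contrasts.

\begin{prop}\label{prop:info}
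The law of $\xi(X^\vt)$ is differentiable in quadratic mean at $\vt_0=(0,\al,\gam,\be)$. Let $g_L$ be its score, and put
\[
\mcj^+_L=\mathrm{Var}(g_L),\qquad\mcj_L^-=\mathrm{Var}(E[g_L|\mco_L]).
\]
Then $\mcj_L^+/L$ and $\mcj_L^-/L$ converge to the same positive definite $4\times4$ matrix $\mcj$. Moreover, $\mcj^-_L/L\le\mcj\le\mcj_L^+/L$ for every $L$.
\end{prop}

This is proved in Sections \ref{sec:dqm} and \ref{sec:chain}.

\section{Local asymptotics}\label{sec:main}

\subsection{Some notation}

We form groups of $m=m_n$ observations and measure $Y$ in a unit $s=s_n>0$. Put
\[
\hb=mh,\qquad N=n/m,\qquad v=\hb/s,\qquad\rho_n=\frac{\tau_n}{s\hb^{d-1}\sqrt m}.
\]
The process $t\mapsto(\mu\hb t+\sig J_{\hb t})/s$ has exponent $\Psi_{(b_n,\al,\gam_n,\be)}$, where
\[
\gam_n=\sig\hb^{1/\al}/s,\qquad b_n=\{\mu\hb+\be\sig t_\al(\hb^{1/\al}-\hb)\}/s .
\]
We call $(m,s)$ \emph{admissible} at $\theta$ if $\gam_n\to\gam\in(0,\infty)$, $\rho_n\to\rho<\infty$, and one of the following holds:
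\begin{center}
(A) $m\ge d$ is constant;\qquad (B) $m\to\infty$ and $\rho>0$.
\end{center}
In that case $N\asymp N_n^*(\al)$, $\log N\asymp\log n$ and $v\sqrt N\asymp N^{1/\al-1/2}$. The choice
\begin{equation}\label{choice}
m=d\vee\lceil n/N^*_n(\al)\rceil,\qquad s=\hb^{1/\al}
\end{equation}
is admissible if $\tau_n$ is constant. For general $\tau_n$ it is admissible along a further subsequence of any subsequence. All statements below also hold along subsequences.

The injective map $\Phi_n(\theta)=(v\lam,b_n,\al,\gam_n,\be)$ plays the role of the non-diagonal rate matrices of \cite{BM,KM}. For $u=(u_\lam,u_b,u_\al,u_\gam,u_\be)\in\R^{p+4}$ let
\[
\theta_n(u)=\Phi_n^{-1}\big(\Phi_n(\theta)+u/\sqrt N\big).
\]
For a path $y$, define the $4\times(p+4)$ matrix $H_t[y]$ by
\[
H_t[y]u=\big(u_b-u_\lam^\top\p_\lam\mcd_\lam y(t),\,u_\al,\,u_\gam,\,u_\be\big)^\top .
\]
With $\mcj$ taken from the corresponding scheme (A) or (B), put
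\begin{equation}\label{info}
\mci(\theta)=\frac1T\int_0^TH_t[Y]^\top\mcj H_t[Y]\,dt .
\end{equation}

\subsection{Main result}

Let $\eta$ be a standard normal vector in $\R^{p+4}$, independent of $Y$.

\begin{thm}\label{thm:main}
Let $\theta\in\Theta$, and let $(m,s)$ be admissible at $\theta$.
\begin{enumerate}
\item The matrix $\mci(\theta)$ is a.s.\ positive definite. There are functions $\Delta_n,\mci_n$ of the data and of $\theta$ such that, under $P_\theta$,
\[
(\mci_n,\Delta_n)\cil\big(\mci(\theta),\mci(\theta)^{1/2}\eta\big),
\]
and, for every bounded sequence $(u_n)$,
\[
\ell_n(\theta_n(u_n))-\ell_n(\theta)=u_n^\top\Delta_n-\tfrac12u_n^\top\mci_nu_n+o_p(1).
\]
\item The estimator $\hat\theta_n$ of Section \ref{sec:est}, which depends neither on $\theta$ nor on $(m,s)$, satisfies
\[
\sqrt N\big(\Phi_n(\hat\theta_n)-\Phi_n(\theta)\big)=\mci_n^{-1}\Delta_n+o_p(1)\cil\mci(\theta)^{-1/2}\eta .
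\]
\item Let $\mathsf w\ge0$ be bounded and continuous, with symmetric convex sublevel sets. Every sequence of estimators $\theta^*_n$ satisfies
\[
\lim_{c\to\infty}\liminf_{n}\sup_{|u|\le c}E_{\theta_n(u)}\,\mathsf w\big(\sqrt N\{\Phi_n(\theta_n^*)-\Phi_n(\theta_n(u))\}\big)\ge E\,\mathsf w\big(\mci(\theta)^{-1/2}\eta\big),
\]
and equality holds for $\hat\theta_n$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
At the following rates, each component of $\hat\theta_n$ has a non-degenerate mixed normal limit and is locally asymptotically minimax:
\[
\lam:\ N^{1/\al-1/2},\qquad\al,\be:\ \sqrt N,\qquad\sig:\ \sqrt N/\log N,
\]
and, for $\mu$,
\[
\begin{array}{c|ccc}
&\al>1&\al=1&2/3<\al<1\\\hline
\be\ne0&N^{1/\al-1/2}&\sqrt N/(\log N)^2&\sqrt N/\log N\\
\be=0&N^{1/\al-1/2}&\sqrt N/\log N&\sqrt N
\end{array}
\]
\end{cor}

The restriction on $\al$ is not an artifact of the proof.

\begin{thm}\label{thm:sharp}
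Let $\al\in(0,2/3)$, $d=1$, $\tau_n=0$, $y_0=\mu=\be=0$ and $\kappa_\lam(t)=\lam e^{-(1-\lam)t}$. For any $u>0$ put
\[
\ep_n=un^{1/2-1/\al},\qquad\sig_n=1+e^{\ep_n},\qquad\lam_n=e^{\ep_n}/\sig_n .
\]
Then the total variation distance between the laws of the data under $(\lam,\sig)=(1/2,2)$ and $(\lam_n,\sig_n)$ tends to $0$. Since $\lam_n-1/2\sim\ep_n/4$, no estimator of $\lam$ has the rate $n^{1/\al-1/2}$ locally uniformly.
\end{thm}

We add some remarks.
\begin{enumerate}
\item[1.] For $d=m=1$ and $\tau_n=0$, the matrix $\mcj$ is the Fisher information of the stable family. With $\kappa_\lam\equiv\lam$ we recover, at each $\theta$, the LAMN property that \cite{KM} proves uniformly in $\theta$. That paper conjectures an extension to $\al\le1$. Theorem \ref{thm:main} gives one for $\al>2/3$, but the rate for $\mu$ is then slower than the rate for $\lam$.
\item[2.] Without measurement errors $N\asymp n$, so hidden components and smoothing affect only the constants. For a constant $\tau_n>0$ and $d=1$, the rate is $n^{\al/(2\al+4)}$ for $(\al,\be)$ and $n^{(2-\al)/(2\al+4)}$ for $\lam$.
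\item[3.] The whole transfer function of a CARMA process can be estimated from a bounded period, even under noise. With a Brownian driver the laws for different $\lam$ would be equivalent.
\item[4.] In general we have no closed form for $\mcj$, only the two-sided bounds of Proposition \ref{prop:info}. We do not treat $\al=2/3$, and we do not determine the optimal rates below it.
\end{enumerate}

\subsection{Block decomposition}\label{sec:block}

Fix $L\in\mathbb N$; constants may depend on it. Put $K=\lfloor N/L\rfloor$ and $T_k=T_0+kL\hb$, with $T_0=h/2$ in case (A) and $T_0=0$ in case (B). The $k$th block is $(T_{k-1},T_k]$. We continue the model and the observations beyond $T$, up to block $K+1$. In the time unit $\hb$, the sampling times within a block are $r_i=(i-\frac12)/m$ in case (A) and $r_i=i/m$ in case (B).

We need two approximations of $Y$. Let $\bar Y_t=Y_{T_{k-1}}$ on $[T_{k-1},T_k)$. Let $\bar Z_i$ be the mean of the $i$th group of $m$ observations, and let $\nabla$ be the backward difference. Put
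\[
\hat Y_t=\hb^{1-d}\nabla^{d-1}\bar Z_i\quad\text{on }I_i=[T_0+i\hb,T_0+(i+1)\hb),\quad i\ge d .
\]
Both processes equal $y_0$ at earlier times. Write $\bar H_k=H_{T_{k-1}}[\bar Y]$ and $\hat H_k=H_{T_{k-1}}[\hat Y]$.

Let $\sR_\lam$ be the inverse of the Volterra operator $x\mapsto x+\hb\int_0^\cdot\kappa_\lam(\hb(\cdot-r))x_r\,dr$ on $[0,L]$. As operators for the supremum norm,
\begin{equation}\label{res}
\sR_\lam=\mathrm{id}+O(\hb),\qquad\sR_{\lam'}-\sR_\lam=O(\hb|\lam'-\lam|).
\end{equation}
Using the fixed value $\theta$, define
\[
c_k=b_n-v\mcd_\lam\bar Y(T_{k-1}),\qquad x^k_t=(Y_{T_{k-1}+\hb t}-Y_{T_{k-1}})/s-c_kt,\quad t\le L .
\]

\begin{lem}\label{lem:block}
Let $u=u_n$ be bounded and $\theta'=\theta_n(u)$. Primes refer to $\theta'$. Under $P_{\theta'}$ the following hold.
\begin{enumerate}
\item $\|\hat Y\|_\infty\le\|Y\|_\infty+o_p(1)$, and
\[
v\hb\sum_i\sup_{I_i}\big(|\bar Y-Y|+|\hat Y-Y|\big)=o_p(N^{-1/2}).
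\]
\item $x^k=\sR_{\lam'}\big(X^k+N^{-1/2}(\bar H_ku)_1\,t+e^k\big)$. Here $X^k$ is a copy of $X^{(0,\al',\gam_n',\be')}$ that is independent of the past at $T_{k-1}$. The path $e^k$ is determined by that past, and $\max_k\|e^k\|_\infty=o_p(N^{-1/2})$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The oscillation of $Y$ on $\overline{I_i}$ is at most
\[
sO_i+Cs+C\hb(\log N)(1+\|Y\|_\infty),
\]
where the $O_i$ are the oscillations of $X^{(0,\al',\gam_n',\be')}$ on unit intervals. Choose $q\in(2/3,\al\wedge1)$. From $(\sum O_i)^q\le\sum O_i^q$ we get $\sum O_i=O_p(N^{1/q})$. So $v\hb$ times the sum of the oscillations is
\[
O_p(N^{1/q-2}+N^{1/\al-2}\log N)=o_p(N^{-1/2}).
\]
The interval $[0,T_0]$ obeys the same bound. The variable $\hat Y_t$ is a weighted mean of $Y$ over the preceding $d$ groups, plus a centered Gaussian variable with variance $O(s^2)$. Since $vs=\hb$ and $s\sqrt{\log N}\to0$, both claims follow.

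(2) Subtract \eqref{model} at $T_{k-1}$ from \eqref{model} at $T_{k-1}+\hb t$, and divide by $s$. This gives
\[
\sR_{\lam'}^{-1}(x^k+c_kt)=X^k+\{b_n'-v\mcd_{\lam'}Y(T_{k-1})\}t+O(v\hb\|Y\|_\infty),
\]
where the remainder is determined by the past. The remainder and $\hb\max_k|c_k|$ are $o_p(N^{-1/2})$. By (1), replacing $Y$ by $\bar Y$ in the braces causes an error of the same order. Finally,
\[
b_n'-v\mcd_{\lam'}\bar Y(T_{k-1})-c_k=N^{-1/2}\{(\bar H_ku)_1+o_p(1)\}
\]
uniformly in $k$, by Taylor's formula in $\lam$.
\end{proof}

Define $\xi_n(x)$ like $\xi(x)$, with $\rho_n$ in place of $\rho$ and, in case (B), with $\sV x(\lceil mr\rceil/m)$ in place of $\sV x(r)$. Put $\xi_k=\xi_n(x^k)$, using the measurement errors of block $k$. In case (B), $W$ is built from these errors by adding independent Brownian bridges. In both cases $\xi_n(x)$ determines the variables $z_i=\sV x(r_i)+\rho_n\sqrt m\,U_i$. Under $P_\theta$ we also put $\xi_k^\circ=\xi_n(\sR_\lam X^k)$. The $\xi_k^\circ$ are i.i.d.

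Let $A=m^{-1}\sum_{i\le Lm}f_iz_i$ be a contrast with $m^{-1}\sum f_i^2$ bounded. For any $\theta'$, its observable counterpart is
\begin{equation}\label{resid}
A_k(\theta')=\frac1m\sum_{i\le Lm}f_i\Big\{\frac{Z_{(k-1)Lm+i}}{s\hb^{d-1}}-\big(b_n'-v\mcd_{\lam'}\hat Y(T_{k-1})\big)\frac{r_i^d}{d!}\Big\}.
\end{equation}
The contrast removes the Taylor polynomial of $\sV Y$ at $T_{k-1}$. So Lemma \ref{lem:block} with $u=0$ yields
\begin{equation}\label{close}
\frac1K\sum_{k\le K}\big(|A_k(\theta)-A(\xi_k)|+|A(\xi_k)-A(\xi_k^\circ)|\big)=o_p(N^{-1/2}).
\end{equation}

\section{Construction of the estimator}\label{sec:est}

We first find the right scale, then build a rate-optimal estimator, and then improve it. The second step combines pre-averaging \cite{JLMPV} with empirical characteristic functions, as used in \cite{Tod}. Where a formula below is undefined, the estimator is given an arbitrary value.

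\subsection{Choice of scale}

Form groups of size $m_0=\lceil n^{1-1/(2d+3)}\rceil$, and put $h_0=m_0h$ and $A^\sharp=h_0^{1-d}\nabla^{d+1}\bar Z_{d+2}$. Let $1/\al^\sharp$ be the ratio $\log|A^\sharp|/\log h_0$, rounded to the grid $\mathbb Z/\log n$.

We have $A^\sharp=\int G_n(t/h_0)dY_t+O_p(h_0^{1-d}m_0^{-1/2})$. Here $G_n$ is supported in $[0,d+2]$, has integral $0$, and converges boundedly to a non-zero function. The error term is $o_p(h_0^{3/2})$. Since $\int G_n=0$, the drift of $Y$ contributes at most $Ch_0$ times the oscillation of $\mcd_\lam Y$ on $[0,(d+2)h_0]$. This is $o_p(h_0^{1/\al})$. Thus $h_0^{-1/\al}A^\sharp$ converges in law to a non-degenerate stable variable, and
\begin{equation}\label{asharp}
\al^\sharp-\al=O_p(1/\log n).
\end{equation}
The remaining two steps use \eqref{choice} with $\al^\sharp$ in place of $\al$. We first analyse them for a non-random admissible $(m,s)$.

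\subsection{A minimum distance estimator}\label{sec:md}

Take $L=d+1$, and let $A$ be the $d$th difference of the $d+1$ group means in a block. Its signal part is $\int F_n\,dx$, where $F_n$ is an average of translated B-splines. So $0\le F_n\le1$ and $\int F_n=1$, and $F_n$ converges a.e.\ to some $F$. Its noise part has variance $\binom{2d}d\rho_n^2$. Put
\[
\phi_{\theta'}(x)=\exp\Big\{\int\Psi_{(0,\al',\gam_n',\be')}(xF_n(r))\,dr-\tfrac12\tbinom{2d}d\rho_n^2x^2\Big\}.
\]
Let $\tilde\theta_n$ be a measurable minimizer over $\overline\Theta$ of
\begin{align*}
\mathbb M_n(\theta')&=\int_0^2\max_{j\le K}\Big|\frac1K\sum_{k\le j}\big(e^{ixA_k(\theta')}-\phi_{\theta'}(x)\big)\Big|dx\\
&\quad+\int_0^2\Big|\frac1K\sum_{k<K}e^{ix(A_{k+1}(\theta')-A_k(\theta'))}-|\phi_{\theta'}(x)|^2\Big|dx .
\end{align*}
This criterion requires neither stable densities nor filtering.

\begin{lem}\label{lem:md}
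$\sqrt N(\Phi_n(\tilde\theta_n)-\Phi_n(\theta))=O_p(1)$.
\end{lem}

\begin{proof}
The signal part of $A(\xi_k^\circ)$ is $\int(F_n+O(\hb))dX^k$. By the H\"older continuity of $\Psi$, its characteristic function, noise included, is $\phi^\circ=\phi_\theta+o(N^{-1/2})$ on $[0,2]$. Hence \eqref{close} and Doob's inequality give $\mathbb M_n(\tilde\theta_n)\le\mathbb M_n(\theta)=O_p(N^{-1/2})$.

Write $z=\Phi_n(\theta')-\Phi_n(\theta)$. Then $A_k(\theta')=A_k(\theta)+a_k$, where
\[
a_k=-z_b+v(\mcd_{\lam'}-\mcd_\lam)\hat Y(T_{k-1})
\]
is predictable. Lemma \ref{lem:block}(1) gives $K^{-1}\sum|a_{k+1}-a_k|=o_p(N^{-1/2})$ uniformly in $\theta'$. So the second part of $\mathbb M_n$ equals $\int_0^2\big||\phi_\theta|^2-|\phi_{\theta'}|^2\big|dx+O_p(N^{-1/2})$, uniformly in $\theta'$. Apart from the known Gaussian factor, $|\phi_\theta(x)|=\exp(-\gam_n^\al x^\al\int F_n^\al)$. This function determines $(\al,\gam_n)$, and its two partial derivatives are linearly independent. Therefore $(z_\al,z_\gam)=O_p(N^{-1/2})$ at $\tilde\theta_n$.

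From now on let $z=(z_\lam,z_b,z_\be)$. Consider the martingales
\[
M_j(x,z)=\frac1K\sum_{k\le j}e^{ixa_k}\big(e^{ixA(\xi_k^\circ)}-\phi^\circ(x)\big).
\]
Stop them when $|\hat Y|$ exceeds a large constant. The summands and their $z$-derivatives are then bounded. The range of $z$ and the Lipschitz constants of these functions are polynomial in $N$. Azuma's inequality on a polynomially fine grid gives $\sup_{j,x,z}(|M_j|+|\p_zM_j|)=o_p(1)$. In particular, $M_j(x,z)-M_j(x,0)=o_p(1)(|z|\wedge1)$ uniformly.

The argument of $\phi_\theta(x)$ is $\be\omega_n(x)$, where $\omega_n$ converges uniformly on $[0,2]$ to
\begin{equation}\label{omega}
\omega(x)=t_\al\Big(\gam^\al x^\al\int F^\al-\gam x\Big).
\end{equation}
This function is not linear; at $\al=1$ it contains the term $-(2/\pi)\gam x\log x$. At $\tilde\theta_n$, the first part of $\mathbb M_n$ now gives
\begin{align*}
\mathbb N_n(z)&:=\int_0^2\max_{j\le K}\Big|\frac1K\sum_{k\le j}\big(e^{i(xa_k-z_\be\omega_n(x))}-1\big)\Big|dx\\
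&\le O_p(N^{-1/2})+o_p(1)(|z|\wedge1).
\end{align*}
It remains to show that $\inf_z\mathbb N_n(z)/(|z|\wedge1)$ is bounded away from $0$ in probability.

Passing to subsequences, we may assume that the convergences in Lemma \ref{lem:block}(1) hold a.s., and argue pathwise. Suppose that $\mathbb N_n(z)=o(|z|\wedge1)$ along a sequence $z=z_n\ne0$. We may assume that $z/|z|\to u$ and that $v(\kappa_{\lam'}-\kappa_\lam)/|z|\to\kappa$ in $C^1[0,T]$. By Assumption \ref{ass}, $\kappa\ne0$ if $u_\lam\ne0$. Regard $a_k$ as a step function of time. Then $(xa_k-z_\be\omega_n(x))/|z|$ converges boundedly in measure to
\[
y(t,x)=x\{\mcd_\kappa Y(t)-u_b\}-u_\be\omega(x).
\]
By Lemma \ref{lem:tit} and the non-linearity of $\omega$, the function $y$ is not a.e.\ zero.

If $z\to0$, then $\mathbb N_n(z)/|z|\to T^{-1}\int_0^2\sup_t|\int_0^ty(r,x)dr|\,dx>0$, a contradiction. Otherwise we may assume that $|z|$ is bounded below. Taking real parts at $j=K$ gives $K^{-1}\sum_kG(a_k,z_\be)\to0$, where
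\[
G(a,z_\be)=\int_0^2\{1-\cos(xa-z_\be\omega(x))\}dx .
\]
The function $G$ is continuous and vanishes only at the origin. By the Riemann--Lebesgue lemma it tends to $2$ as $|a|\to\infty$, uniformly in $|z_\be|\le2$. So $z_\be\to0$ and $a_k\to0$ in measure. This forces $y=0$, again a contradiction.
\end{proof}

\subsection{One-step improvement}\label{sec:one}

We use Le Cam's construction \cite{LY00}. Round $\Phi_n(\tilde\theta_n)$ to a point $\tilde x$ of $N^{-1/2}\mathbb Z^{p+4}$, and put $\Lambda(u)=\ell_n(\Phi_n^{-1}(\tilde x+u/\sqrt N))$. With the unit vectors $e_i$, define
\begin{gather*}
\hat\mci_{ij}=\Lambda(e_i)+\Lambda(e_j)-\Lambda(e_i+e_j)-\Lambda(0),\qquad
\hat\Delta_i=\Lambda(e_i)-\Lambda(0)+\tfrac12\hat\mci_{ii},\\
\hat\theta_n=\Phi_n^{-1}\big(\tilde x+\hat\mci^{-1}\hat\Delta/\sqrt N\big).
\end{gather*}

\begin{proof}[Proof of Theorem \ref{thm:main}(2), given (1)]
Put $\tilde u=\sqrt N(\tilde x-\Phi_n(\theta))$. By Lemma \ref{lem:md}, with probability close to one, $\tilde u$ is among boundedly many non-random bounded vectors. So the expansion in (1) applies at $\tilde u$ and at its shifts. It gives $\hat\mci=\mci_n+o_p(1)$ and $\hat\Delta=\Delta_n-\mci_n\tilde u+o_p(1)$. This proves (2) when the estimator is computed with the given $(m,s)$.

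Let $(m',s')$ be another admissible sequence. Along subsequences, $c=m'/m$ and $r=s/s'$ converge in $(0,\infty)$. The change of coordinates is
\[
(a,b,\al,\gam,\be)\mapsto\big(rca,\ rcb+r\be\gam t_\al(c^{1/\al}-c),\ \al,\ rc^{1/\al}\gam,\ \be\big).
\]
Its Jacobian does not depend on $(a,b)$. So the local parameters are related by $u'=\mathsf Bu+o(1)$, with a fixed invertible matrix $\mathsf B$. Comparing the two expansions in (1) gives $\mci_n'^{-1}\Delta_n'=\mathsf B\mci_n^{-1}\Delta_n+o_p(1)$. Hence (2) also holds for the estimator computed with $(m',s')$.

By \eqref{asharp}, with probability close to one, $\al^\sharp$ is among boundedly many non-random values $\al+O(1/\log n)$. For each such sequence, \eqref{choice} is admissible along a further subsequence of any subsequence. This proves (2) for the data-driven scale.
\end{proof}

\section{Failure of the rate for $\al<2/3$}\label{sec:sharp}

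\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Write $\ep=\ep_n$. The condition $\al<2/3$ means that $\ep/h\to0$. Laplace transforms show that the two processes are $g^0*dJ$ and $g^\ep*dJ$, where $g^\ep(t)=1+e^{\ep-t}$ for $t\ge0$. The process $J$ is the sum of its jumps. Fix $\delta>0$, and write $J=J^b+J^s$, where $J^b$ collects the jumps of modulus greater than $\delta$. The two parts are independent, so we may bound their contributions separately.

\emph{Large jumps.} Consider a jump at time $r\in((i-1)h,ih]$. It affects the samples of $g^\ep*dJ^b$ only through its size, the index $i$, and $ih-r-\ep$. Given the first two, the last is uniform on $[-\ep,h-\ep)$. So the total variation distance for this part is $O(\delta^{-\al}\ep/h)\to0$.

\emph{Small jumps.} Write $g^\ep=c(g^0+\tilde g)$, with $c=(1+e^\ep)/2$ and $\tilde g(t)=\tanh(\ep/2)(e^{-t}-1)$. Extended by $0$ to $t<0$, the function $\tilde g$ is $\ep$-Lipschitz. Comparing L\'evy densities shows that $cJ^s$ has the law of $J^s+J^e$ for an independent process $J^e$. The L\'evy density of $J^e$ is $c^\al-1$ times that of $J^s$, plus a part of mass $O(\ep)$. So its total variation on $[0,T]$ is $V^e=O_p(\ep^{1/\al})=o_p(h^{1/\al})$. We have to compare the samples of $g^0*dJ^s$ with those of $(g^0+\tilde g)*d(J^s+J^e)$.

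Let $J^\circ_t=h^{1/\al}B_{S_{t/h}}$. By \eqref{dom} and scaling, its L\'evy density is dominated by that of $J$. It has a jump greater than $\delta$ with probability $o(1)$. Up to an event of vanishing probability, we may therefore take $J^\circ$ to be an independent summand of $J^s$. Put $\Sigma_i=S_i-S_{i-1}$. Given $S$, the increments $y_i=J^\circ_{ih}-J^\circ_{(i-1)h}$ are independent $N(0,h^{2/\al}\Sigma_i)$. They are also independent of the bridges of $B$ between the times $S_i$.

Condition on $S$, on these bridges, and on the other summands. The two vectors of sampled increments are then $\mathsf My+q$ and $\mathsf M'y+q'$. The matrix $\mathsf M$ is lower triangular, with diagonal entries in $[1,2]$ and other entries $O(h)$. By Gronwall's inequality, $\mathsf M^{-1}$ has diagonal entries $O(1)$ and other entries $O(h)$. All entries of $\mathsf M'-\mathsf M$ are $O(\ep h)$. Furthermore,
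\[
|q_j'-q_j|\le C(\ep hV+V_j^e+hV^e).
\]
Here $V_j^e$ is the variation of $J^e$ on the $j$th sampling interval, and $V$ is the variation $V^s$ of $J^s$ plus $\sum|y_i|$, bounded as follows. Strictly, $V$ may be taken to be the variation of $J^s$ after the part linear in $y$ is removed. This variable is fixed by the conditioning, and it is at most $V^s+\sum|y_i|=V^s+o_p(1)$.

Standardize the first Gaussian law to $N(0,I)$. The second becomes $N(a,(I+\mathsf E)(I+\mathsf E)^\top)$, where
\begin{align*}
\sum_{i,j}\mathsf E_{ji}^2&\le C\ep^2h^2\sum_{i,j}\Sigma_i/\Sigma_j=O_p(\ep^2),\\
|a|^2&\le Ch^{-2/\al}\sum_j\Sigma_j^{-1}(\ep hV+V_j^e+hV^e)^2\le Cu^2(V^s)^2+o_p(1).
\end{align*}
In the last step we used $E\Sigma_1^{-1}<\infty$ and the independence of $S$ and $J^e$. By Pinsker's inequality, the conditional total variation distance is at most $CuV^s+o_p(1)$. Since $EV^s=O(\delta^{1-\al})$, the upper limit of the distance is $O(\delta^{1-\al})$. Let $\delta\to0$.
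\end{proof}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Outline}

The blocks $\xi_k$ contain the data together with the hidden states at the times $T_k$. There are three steps.
\begin{enumerate}
\item[(a)] The law of one block is differentiable in quadratic mean (Section \ref{sec:dqm}).
\item[(b)] For large $L$, its score is nearly a function of contrasts (Section \ref{sec:chain}).
\item[(c)] Hence the likelihood ratio of all the blocks is nearly a function of the data. It must then be close to the likelihood ratio of the data (Section \ref{sec:exp}).
\end{enumerate}
Part (2) has been deduced from part (1) in Section \ref{sec:one}. Part (3) and Corollary \ref{cor} are treated in Section \ref{sec:end}.

\subsection{Differentiability of a block}\label{sec:dqm}

Put $\vt_n=(0,\al,\gam_n,\be)$. Let $Q$ and $Q_n$ be the laws of $\xi(X^{\vt_0})$ and $\xi_n(\sR_\lam X^{\vt_n})$. Let $w_n\in\R^4$ be bounded, let $v(\lam_n'-\lam)=O(N^{-1/2})$, and let $e_n$ be non-random paths starting at $0$ with $\|e_n\|_\infty=o(N^{-1/2})$. Put $\vt_n'=\vt_n+w_n/\sqrt N$, and let $Q_n'$ be the law of $\xi_n(\sR_{\lam_n'}(X^{\vt_n'}+e_n))$.

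\begin{lem}\label{lem:dqm}
The law of $\xi(X^\vt)$ is differentiable in quadratic mean at $\vt_0$, with a score $g=g_L$, and $\|Q_n-Q\|\to0$. There are functions $g_n$ with $Q_ng_n=0$ and $|g_n|\le N^{1/8}$ such that, for all sequences as above,
\begin{equation}\label{dqm}
d_H\big(Q_n',(1+w_n^\top g_n/\sqrt N)Q_n\big)=o(N^{-1/2}).
\end{equation}
Moreover, $Q_ng_ng_n^\top\to\mcj_L^+$. If the $\psi_n$ are uniformly bounded and $\psi_n\to\psi$ in $Q$-probability, then $Q_n|g_n-\psi_n|^2\to Q|g-\psi|^2$.
\end{lem}

\begin{proof}
We may assume that $w_n\to w$.

\emph{Step 1: a representation of $X^\vt$.} Put $\bar\nu_\vt=\nu_\vt-\nu^\circ\ge\nu_\vt/2$. We change the small jumps by moving them, and the large jumps by reweighting them.

For $y>0$ define $j_\vt(y)\in(0,1)$ by $\int_{j_\vt(y)}^1\bar\nu_\vt=y$. For $y<0$ define $j_\vt(y)\in(-1,0)$ in the same way. Implicit differentiation shows that, near $\vt_0$ and for some $\bar\al<2$,
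\[
|j_\vt(y)|\le C(1+|y|)^{-1/\bar\al},\qquad|\p_\vt j_\vt|\le C|j_\vt|\big(1+\big|\log|j_\vt|\big|\big).
\]
So $\vt\mapsto j_\vt$ is $C^1$ into $L^2(\R)$. Let $\Pi$ be a Poisson measure on $[0,L]\times\R$ with Lebesgue intensity. Let $x^\vt$ be the compensated integral of $j_\vt$ against $\Pi$, plus the L\'evy--Khintchine drift of $X^\vt$. By Doob's inequality, $\vt\mapsto x^\vt$ is $C^1$ for the norm $(E\|\cdot\|_\infty^2)^{1/2}$.

Let $\Lambda$ be a compound Poisson process with L\'evy density $\bar\nu_{\vt_0}1_{\{|z|>1\}}$. Let $\pi_\vt(\Lambda)$ be the square root of the density that changes $\vt_0$ to $\vt$. The Gram kernel
\[
E\pi_\vt\pi_{\vt'}=\exp\Big\{-\frac L2\int_{|z|>1}(\sqrt{\bar\nu_\vt}-\sqrt{\bar\nu_{\vt'}})^2dz\Big\}
\]
is smooth, so $\vt\mapsto\pi_\vt$ is $C^1$ into $L^2$. Take $B,S,\Pi,\Lambda$ independent. Under $\pi_\vt^2P$, the process $B_S+x^\vt+\Lambda$ is a copy of $X^\vt$.

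\emph{Step 2: conditional Gaussianity.} We can write
\[
\xi_n(x)=\Big(\mathsf Cx+\upsilon_n,\ \int_0^\cdot\mathsf O_nx+W\Big),\qquad\mathsf Cx=\int_0^L\varphi\,dx .
\]
In case (A) the second component is absent, and $\upsilon_n$ holds the measurement errors. In case (B) we have $\upsilon_n=0$, and the operators $\mathsf O_n$ into $L^2[0,L]$ are uniformly bounded and converge pointwise. The entries of $\varphi(r)$ are $(L-r)^i/i!$ for $i<d$, and in case (A) also $(r_i-r)^{d-1}1_{\{r\le r_i\}}/(d-1)!$.

These entries are linearly independent piecewise polynomials of degree less than $d$. Divide each piece into $2d$ equal closed intervals. A non-zero linear combination of the entries has no zero on at least one of these intervals. By compactness, the smallest eigenvalue of $\mathsf G=\int\varphi\varphi^\top dS$ is at least a constant times the smallest increment of $S$ over these intervals. So $\mathsf G^{-1}$ has all moments.

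Put $\chi=\mathsf G^{-1/2}\mathsf CB_S$ and $\varpi_t=\int_0^t\varphi^\top dS\,\mathsf G^{-1/2}$. Then $\|\varpi\|_\infty\le\sqrt{S_L}$. Also $B_S=B^\circ+\varpi\chi$, where $\chi$ is standard normal and independent of $\omega=(S,B^\circ,\Pi,\Lambda)$. In case (A) we include the $U_i$ in $\omega$. Given $\omega$, each of our blocks has the form
\[
\Big(y+\mathsf A\chi,\ \int_0^\cdot(p_0+p_1\chi)+W\Big).
\]
For $a=(y,\mathsf A,p_0,p_1)$ with $\mathsf A$ invertible, let $\Gamma(a)$ be the positive square root of the density of this law with respect to Lebesgue measure times Wiener measure. The inner product $\langle\Gamma(a),\Gamma(a')\rangle$ is a finite-dimensional Gaussian integral, and it is smooth in $(a,a')$. So $\Gamma$ is $C^1$ into $L^2$. With $\dot\chi=-\mathsf A^{-1}(\dot y+\dot{\mathsf A}\chi)$, the score in the direction $\dot a$ is
\[
-\mathrm{tr}(\mathsf A^{-1}\dot{\mathsf A})-\chi^\top\dot\chi+\int(\dot p_0+\dot p_1\chi+p_1\dot\chi)\,dW .
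\]
Consequently,
\begin{equation}\label{Gamma}
\|D\Gamma(a)\dot a\|_{L^2}\le C(1+|\mathsf A^{-1}|)(1+|p_1|)|\dot a| .
\end{equation}

\emph{Step 3: differentiation with $\omega$ observed.} Let $a,a_n,a_n'$ be the random values of this parameter for $Q,Q_n,Q_n'$. For example, with $x=B^\circ+x^{\vt_n}+\Lambda$,
\[
a_n=(\mathsf C\sR_\lam x+\upsilon_n,\ \mathsf C\sR_\lam\varpi,\ \mathsf O_n\sR_\lam x,\ \mathsf O_n\sR_\lam\varpi).
\]
Define $a_n''$ like $a_n'$, but with $\sR_\lam$ in place of $\sR_{\lam_n'}$. By \eqref{res}, all the matrices $\mathsf A$ involved equal $\mathsf G^{1/2}+O(\hb\sqrt{S_L})$. Outside an event that depends only on $S$ and has probability $O(N^{-2})$, they are within half the smallest eigenvalue of $\mathsf G^{1/2}$ from that matrix. On the exceptional event we redefine $a_n=a_n'=a_n''=a$. This changes $Q_n$ and $Q_n'$ by $O(N^{-2})$ in total variation, which does not affect the claims.

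By \eqref{Gamma}, $\Gamma$ is now Lipschitz on the segments between these points. The Lipschitz constant $C_S$ depends only on $S$ and has all moments. The root densities of $(\omega,\text{block})$ are
\[
f=\Gamma(a),\qquad f_n=\pi_{\vt_n}\Gamma(a_n),\qquad f_n'=\pi_{\vt_n'}\Gamma(a_n').
\]
Since $a_n\to a$ in probability, $f_n\to f$ in $L^2$. Write
\[
f_n'-f_n=\pi_{\vt_n'}\{\Gamma(a_n')-\Gamma(a_n'')\}+\pi_{\vt_n'}\{\Gamma(a_n'')-\Gamma(a_n)\}+(\pi_{\vt_n'}-\pi_{\vt_n})\Gamma(a_n).
\]

For the first term, \eqref{res} gives $C_S|a_n'-a_n''|\le N^{-1/\al-1/2}D_n$. Under $\pi^2_{\vt_n'}P$, the variables $D_n$ have bounded moments of each order $q<\al$ for large $n$. The squared norm of this term is at most $4E[\pi_{\vt_n'}^2(1\wedge N^{-1/\al-1/2}D_n)^2]=O(N^{-q(1/\al+1/2)})$. This is $o(1/N)$ for $q$ close to $\al$.

For the second term, $\sqrt N(a_n''-a_n)$ converges in probability by Step 1. So $\sqrt N$ times this term converges in probability, as an $L^2$-valued function of $\omega$. Its norm is at most
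\[
C\,\pi_{\vt_n'}\,C_S\,\sqrt N\big(\|x^{\vt_n'}-x^{\vt_n}\|_\infty+\|e_n\|_\infty\big).
\]
The three random factors are independent, and each converges in $L^2$. So the convergence also holds in $L^2$.

Finally, $\sqrt N$ times the third term converges in $L^2$ by Step 1. Altogether, $\sqrt N(f_n'-f_n)\to w^\top\dot f$ in $L^2$, where $\dot f$ does not depend on the sequences.

\emph{Step 4: integrating out $\omega$.} Let $|\cdot|_\omega$ and $\langle\cdot,\cdot\rangle_\omega$ refer to $L^2(P(d\omega))$. The root densities of the blocks are $|f|_\omega$, $|f_n|_\omega$ and $|f_n'|_\omega$, and they are positive. We have $|f_n|_\omega\to|f|_\omega$ in $L^2$, so $\|Q_n-Q\|\to0$. Next,
\[
\sqrt N(|f_n'|_\omega-|f_n|_\omega)=\Big\langle\sqrt N(f_n'-f_n),\ \frac{f_n'+f_n}{|f_n'|_\omega+|f_n|_\omega}\Big\rangle_\omega .
\]
The second vector has norm at most $1$, and it converges locally in measure to $f/|f|_\omega$. By dominated convergence, the left side tends in $L^2$ to $\frac12w^\top g\,|f|_\omega$, where $g=2\langle\dot f,f\rangle_\omega/|f|_\omega^2$.

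The same argument applies with $\xi$ for $\xi_n$, the identity for $\sR$, $\vt_n=\vt_0$, $e_n=0$, and any sequence $N\to\infty$. It proves differentiability in quadratic mean with score $g$. In particular, $Qg=0$.

Define $g_n$ by truncating $g$ at a level that tends to infinity slowly enough, and then subtracting the $Q_n$-mean. Then $|g_n|\le N^{1/8}$ and $g_n|f_n|_\omega\to g|f|_\omega$ in $L^2$. This gives the two moment statements. It also gives
\[
\sqrt N\big\{(1+w_n^\top g_n/\sqrt N)^{1/2}-1\big\}|f_n|_\omega\to\tfrac12w^\top g\,|f|_\omega\quad\text{in }L^2,
\]
which proves \eqref{dqm}.
\end{proof}

\subsection{Negligibility of the boundary states}\label{sec:chain}

We complete the proof of Proposition \ref{prop:info}.

\subsubsection{Existence and positivity of the limits}
Let $\xi^{(k)}=(\mathbf y_k,o_k)$ be the block of length $1$ formed from the increments of $X^{\vt_0}$ and the noise on $[k-1,k]$. Here $\mathbf y_k$ is its final state and $o_k$ is its observation. These blocks are i.i.d., and the block of length $L$ is a fixed function of the first $L$ of them. Let $\mcu_L$ be the $\sig$-field generated by the block of length $L$.

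Differentiability in quadratic mean passes to statistics, and the new score is the conditional expectation of the old one \cite{LY88}. Hence
\[
g_L=E[\mathsf S_L|\mcu_L],\qquad\mathsf S_L=\sum_{k\le L}g_1(\xi^{(k)}).
\]
Cut a long block into two. Revealing the state at the cut shows that $\mcj_L^+$ is subadditive. Keeping only the contrasts within each part shows that $\mcj_L^-$ is superadditive. By Fekete's lemma, applied to each quadratic form, the limits $\mcj^\pm$ of $\mcj_L^\pm/L$ exist, and
\[
\mcj_L^-/L\le\mcj^-\le\mcj^+\le\mcj_L^+/L .
\]

Take $L=d+1$, and suppose that $w^\top\mcj_L^-w=0$. Let $A$ be the limit of the contrast in Section \ref{sec:md}. Then $w^\top\p_\vt Ee^{ixA}=E[e^{ixA}w^\top g_L]=0$ for all $x>0$. With $\omega$ as in \eqref{omega},
\[
\log Ee^{ixA}=-\gam^\al x^\al\int F^\al-\tfrac12\tbinom{2d}d\rho^2x^2+i\{bx+\be\omega(x)\}.
\]
The real part gives $w_\al=w_\gam=0$. Since $\omega$ is not linear, the imaginary part then gives $w_b=w_\be=0$. So $\mcj^-$ is positive definite.

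It remains to prove that
\begin{equation}\label{gap}
E\big|E[\mathsf S_L|\mcu_L]-E[\mathsf S_L|\mco_L]\big|^2=o(L).
\end{equation}

\subsubsection{Reduction to a chain}
Let $\mathbf x_k$ be the state at time $k$. Then $\mathbf x_k=\mathsf T\mathbf x_{k-1}+\mathbf y_k$, where $\mathsf T$ is the Taylor shift. The observation on $[k-1,k]$ is $\mathsf P\mathbf x_{k-1}+o_k$, where $\mathsf P$ maps a state to the noiseless observation of its Taylor polynomial. The map $\mathsf P$ is injective; in case (A) this uses $m\ge d$.

Let $M_k\in\R^d$ be the least squares coefficient of $o_k$ on the range of $\mathsf P$. Put
\[
R_k=o_k-\mathsf PM_k,\qquad M_k'=\mathbf y_k-\mathsf TM_k .
\]
The triple $(M_k,M_k',R_k)$ is equivalent to $\xi^{(k)}$. The observation is equivalent to the variables $R_k$ and $\mathbf x_{k-1}+M_k$. The variables $R_k$ and
\[
D_k=(\mathbf x_k+M_{k+1})-\mathsf T(\mathbf x_{k-1}+M_k)=M_k'+M_{k+1},\qquad k<L,
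\]
consist of contrasts. So they generate a $\sig$-field $\mco'\subset\mco_L$. Moreover, $\mcu_L=\mco'\vee\sig(M_1,M_L')$.

Let $\omega$ be as in the proof of Lemma \ref{lem:dqm}. Given $(\omega,R_1)$, the pair $(M_1,M_1')$ is a non-degenerate Gaussian vector. In case (A) this holds because $\xi^{(1)}$ is one, given $\omega$. In case (B), observing $R_1$ adds a finite amount to the precision of $\chi$, and it leaves the polynomial component of $W$ independent. The pair $(M_1,M_1')$ is an invertible affine function of these two vectors.

Thus the conditional density $p(x,x'|R_1)$ of $(M_1,M_1')$ is a mixture of Gaussian densities. Take the infimum of each of them over $|x|\vee|x'|\le t$, average given $R_1$, and cap the result at $1$. This gives a positive measurable function $c(t,R_1)$, non-increasing in $t$, such that
\[
\pi_k:=\frac{c(|M_k|,R_k)\,c(|M_k'|,R_k)}{p(M_k,M_k'|R_k)}\in(0,1].
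\]
The law of $\pi_k$ depends on neither $k$ nor $L$.

\subsubsection{Forgetting a boundary value}
Let $\mcg$ be either $\mco'$ or $\mco'\vee\sig(M_L')$. Given $\mcg$, the density of $(M_1,\dots,M_L)$ is $\prod_{k<L}p(x_k,D_k-x_{k+1}|R_k)$ times a function of $x_L$. So this is a Markov chain, with kernels
\[
P_k(x,dx')\propto p(x,D_k-x'|R_k)\,h_k(x')\,dx'
\]
for some $\mcg$-measurable functions $h_k$. Multiplying the kernel by $\pi_k$ separates the variables $x$ and $x'$. Hence $P_k(x,\cdot)\ge\ep_k(x)\nu_k$, where the probability measure $\nu_k$ does not depend on $x$, and $\ep_k(M_k)=E[\pi_k|\mcg,M_k]$. For $\delta\in(0,1)$ we have $E[\pi_k1_{\{\ep_k(M_k)<\delta\}}]\le\delta$. It follows that
\[
P(\ep_k(M_k)<\delta)\le P(\pi_1<\sqrt\delta)+\sqrt\delta=:\varrho(\delta),
\]
and $\varrho(\delta)\to0$ as $\delta\to0$.

Let $\mu_k$ be the law of $M_k$ given $(\mcg,M_1)$, and let $\bar\mu_k$ be its law given $\mcg$. Put $d_k=\frac12\|\mu_k-\bar\mu_k\|$. The positive and negative parts of $\mu_k-\bar\mu_k$ have mass $d_k$, and they are dominated by $\mu_k$ and $\bar\mu_k$. After applying $P_k$, both parts dominate
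\[
\delta\{d_k-\mu_k(\ep_k<\delta)-\bar\mu_k(\ep_k<\delta)\}\,\nu_k .
\]
Taking expectations gives $Ed_{k+1}\le(1-\delta)Ed_k+2\delta\varrho(\delta)$. Therefore
\[
Ed_k\le(1-\delta)^{k-1}+2\varrho(\delta),
\]
and $Ed_k\to0$ as $k\to\infty$, uniformly in $L\ge k$.

Let $G$ be one coordinate of $L^{-1/2}\sum_{j=k}^Lg_1(\xi^{(j)})$, truncated at $\pm c$. Given $(\mcg,M_k)$, it is independent of $M_1$. So
\[
E\big|E[G|\mcg,M_1]-E[G|\mcg]\big|^2\le4c^2Ed_k .
\]
The squares of normalized sums of centered i.i.d.\ square-integrable variables are uniformly integrable. Hence the $L^2$ distance between $G$ and the same coordinate of $\mathsf S_L/\sqrt L$ is $O(\sqrt{k/L})$, plus a term that vanishes as $c\to\infty$, uniformly in $k$ and $L$. Let $L\to\infty$, then $k\to\infty$, and then $c\to\infty$. We obtain
\[
E\big|E[\mathsf S_L|\mcg,M_1]-E[\mathsf S_L|\mcg]\big|^2=o(L).
\]

With $\mcg=\mco'\vee\sig(M_L')$, this removes $M_1$ from $\mcu_L$. The structure is unchanged if we reverse the order of the blocks and exchange $M$ with $M'$. Doing so with $\mcg=\mco'$ removes $M_L'$. Since $\mco'\subset\mco_L\subset\mcu_L$, we get \eqref{gap}. Proposition \ref{prop:info} is proved.

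\subsection{Expansion of the likelihood}\label{sec:exp}

We prove Theorem \ref{thm:main}(1). Suppose that $u^\top\mci(\theta)u=0$. Then $H_t[Y]u=0$ for a.e.\ $t$. Lemma \ref{lem:tit} gives $u_b=0$ and $u_\lam^\top\p_\lam\kappa_\lam=0$ on $[0,T]$, and Assumption \ref{ass} gives $u_\lam=0$. So $\mci(\theta)$ is a.s.\ positive definite.

\subsubsection{The enlarged experiment}
Fix $L$ and a bounded sequence $u=u_n$. Let $P^u$ be the law of $(\xi_k)_{k\le K+1}$ under $\theta_n(u)$. In case (A) we also include the state at time $T_0$. It is a block of length $1/(2m)$ without sampling times, and the proofs of Lemmas \ref{lem:block}(2) and \ref{lem:dqm} apply to it. Its law therefore converges in total variation to a limit that does not depend on $u$. We omit it from the notation.

The blocks determine, recursively, the states at the times $T_k$, the path $\bar Y$, the constants $c_k$, and the data. This map does not depend on $u$.

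Let $M_n\le\log N$ tend to infinity slowly, and put
\[
w_k=\bar H_ku\,1_{\{|\bar H_k|\le M_n\}},\qquad
\mcl_n=\prod_{k\le K+1}\Big(1+\frac{w_k^\top g_n(\xi_k)}{\sqrt N}\Big).
\]
Let $\tilde P$ be the law under which the $\xi_k$ are i.i.d.\ with law $Q_n$. Since $w_k$ is a function of the earlier blocks, $\mcl_n\tilde P$ is a probability measure. We claim that
\begin{equation}\label{tv}
\|P^u-\mcl_n\tilde P\|\to0,\qquad\text{and in particular}\quad\|P^0-\tilde P\|\to0 .
\end{equation}

By Lemma \ref{lem:block}, there are $\delta_n\to0$ such that, with probability tending to one, $\|e^k\|_\infty\le\delta_n/\sqrt N$ and $|\bar H_k|\le M_n$ for all $k$. Both conditions are decided before block $k$ starts. From the first block at which one of them fails, draw the blocks from $(1+w_k^\top g_n/\sqrt N)Q_n$ instead. This changes $P^u$ by $o(1)$.

After this change, consider the law of each block given the entire past. By \eqref{dqm}, if $M_n$ grows slowly enough, its squared Hellinger distance from $(1+w_k^\top g_n/\sqrt N)Q_n$ is bounded by a non-random $\iota_n=o(1/N)$. By convexity of $d_H^2$, the same bound holds given only the earlier blocks. Backward induction shows that the Hellinger affinity of the joint laws is at least $(1-\iota_n/2)^{K+1}\to1$. This proves \eqref{tv}.

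By \eqref{tv}, we may compute under $\tilde P$ and transfer the result to $P_\theta$. We have $|w_k^\top g_n|\le CN^{1/8}\log N$. Taylor's formula and Chebyshev's inequality for the sum of squares give
\begin{equation}\label{full}
\log\mcl_n=\frac1{\sqrt N}\sum_{k\le K}w_k^\top g_n(\xi_k)-\frac1{2T}\int_0^T(H_t[Y]u)^\top\frac{\mcj_L^+}L(H_t[Y]u)\,dt+o_p(1).
\end{equation}

\subsubsection{An observable score}
By \eqref{gap}, there is a centered, bounded, Lipschitz function $\psi$ of finitely many contrasts such that
\[
\varepsilon_L:=L^{-1}Q|g_L-\psi|^2\to0\qquad(L\to\infty).
\]
In case (B), approximate the weight of each contrast in $L^2$ by step functions on the sampling grid, chosen to give exact contrasts of the $z_i$. Let $\psi_n$ be $\psi$ evaluated at these contrasts and centered under $Q_n$. Write $\hat\psi_k$ for the same function evaluated at the observable variables \eqref{resid}, with $\theta'=\theta$. Define
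\[
\Delta_n=\frac1{\sqrt N}\sum_{k\le K}\hat H_k^\top\hat\psi_k,\qquad
\mci_n=\frac1K\sum_{k\le K}\hat H_k^\top\mcj\hat H_k .
\]
These are functions of the data. By Lemma \ref{lem:block}(1), $K^{-1}\sum|\hat H_k-\bar H_k|^2\to0$ and $\mci_n\to\mci(\theta)$ in probability. Together with \eqref{close} and Lenglart's inequality, this gives
\begin{equation}\label{delta}
\Delta_n=\frac1{\sqrt N}\sum_{k\le K}\bar H_k^\top\psi_n(\xi_k^\circ)+o_p(1)=\frac1{\sqrt N}\sum_{k\le K}\bar H_k^\top\psi_n(\xi_k)+o_p(1).
\end{equation}

Consider the i.i.d.\ pairs $(\psi_n(\xi_k^\circ)/\sqrt N,\,J_{T_k}-J_{T_{k-1}})$, and sum them over the blocks in a fixed time interval. Any limit law of this sum is infinitely divisible. Its first marginal is Gaussian and its second has no Gaussian part, so the two are independent. Applying this to arbitrary partitions shows that the partial sums of $\psi_n(\xi_k^\circ)/\sqrt N$ converge $\sig(J)$-stably, in finite-dimensional distributions, to a Brownian motion independent of $J$. Its covariance per unit time is $Q\psi\psi^\top/(LT)$. Now approximate $t\mapsto H_t[Y]$ in $L^2$ by adapted step functions, and use Lenglart's inequality. We obtain
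\begin{equation}\label{clt}
(\mci_n,\Delta_n)\cil\big(\mci(\theta),\mci_\psi^{1/2}\eta\big),
\end{equation}
where $\mci_\psi$ is \eqref{info} with $Q\psi\psi^\top/L$ in place of $\mcj$.

By \eqref{delta}, the first sum in \eqref{full} equals
\[
u^\top\Delta_n+\frac1{\sqrt N}\sum_{k\le K}w_k^\top(g_n-\psi_n)(\xi_k)+o_p(1).
\]
Under $\tilde P$, the middle term is a martingale. By Lemma \ref{lem:dqm}, its bracket is at most $(\varepsilon_L+o(1))\max_k|w_k|^2$. Here $\max_k|w_k|\le C|u|(1+\|\bar Y\|_\infty)$, with $C$ independent of $L$.

As $L\to\infty$, both $\mcj_L^+/L$ and $Q\psi\psi^\top/L$ tend to $\mcj$. For fixed $L$, the limits above hold for every bounded sequence $u_n$, and hence uniformly in $|u|\le L$. We may therefore let $L=L_n\to\infty$ so slowly that \eqref{tv} remains true, \eqref{clt} holds with $\mci(\theta)$ in place of $\mci_\psi$, and
\[
\log\mcl_n=\log\mathcal E_n+o_p(1),\qquad\mathcal E_n:=\exp\big(u^\top\Delta_n-\tfrac12u^\top\mci_nu\big),
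\]
for every bounded sequence $u=u_n$.

\subsubsection{Return to the data}
We may assume that $u_n$ converges. Under $\tilde P$, the variables $\mcl_n$ and $\mathcal E_n$ then converge in law to a positive variable $\mathcal E$ with mean $1$. Since $\tilde P\mcl_n=1$, the $\mcl_n$ are uniformly integrable.

The variable $\mathcal E_n$ is a function of the data, and passing from the blocks to the data does not increase total variation. For $c>0$, \eqref{tv} therefore gives
\begin{align*}
E_\theta\big|e^{\ell_n(\theta_n(u))-\ell_n(\theta)}-\mathcal E_n\wedge c\big|
&\le\|P^u-(\mathcal E_n\wedge c)P^0\|\\
&\le\tilde P|\mcl_n-\mathcal E_n\wedge c|+o(1)\to E(\mathcal E-c)^+ .
\end{align*}
Letting $c\to\infty$ shows that the likelihood ratio of the data is $\mathcal E_n+o_p(1)$. Since $\log\mathcal E_n$ is tight, we may take logarithms. This proves part (1).

\subsection{Minimax bound and marginal rates}\label{sec:end}

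The local asymptotic minimax theorem for LAMN families \cite[Theorem 7.12]{Hop} states the following. Under (1), the inequality in (3) holds for all estimators. Equality holds for every estimator whose local error is $\mci_n^{-1}\Delta_n+o_p(1)$. So (3) follows from (1) and (2).

For Corollary \ref{cor}, it suffices to show that each component of $\theta_n(u)-\theta$, multiplied by the stated rate, converges locally uniformly to a non-zero linear form in $u$. We then apply (2), and apply (3) to losses that depend only on this form.

Write $\delta$ for increments from $\theta$ to $\theta_n(u)$, and put $l=\log(1/\hb)\sim\log N$. The claim is immediate for $\lam$, $\al$ and $\be$. From $\log\sig=\log(s\gam_n)+l/\al$ we get
\[
\sqrt N\,\delta\sig=-\sig\al^{-2}l\,u_\al+O(1).
\]
For $\al\ne1$ we use $\mu=(b_n-\be t_\al\gam_n)/v+\be\sig t_\al$. If $\al>1$, then $v\to0$ at a polynomial rate, and the first term dominates. If $\al<1$, then $v\to\infty$ at a polynomial rate, and the second term dominates. Its leading increment is $\be t_\al\,\delta\sig$ if $\be\ne0$, and $\sig t_\al u_\be/\sqrt N$ if $\be=0$.

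For $\al-1=O(N^{-1/2})$ we have
\[
\mu=\frac{b_n}v+\frac{2\be\sig l}{\pi\al}\Big\{1+\frac{(\al-1)l}{2\al}+O\Big(\frac{l^2}N\Big)\Big\}.
\]
At $\al=1$ we have $v\asymp1$. Hence $\sqrt N\,\delta\mu=-\pi^{-1}\be\sig l^2u_\al+O(l)$ if $\be\ne0$, and $\sqrt N\,\delta\mu=2\pi^{-1}\sig l\,u_\be+O(1)$ if $\be=0$. This proves Corollary \ref{cor}.

\end{document}
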